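# A DIMENSION-ONLY ITERATION BOUND FOR THE RANDOMLY STARTED HOMOTOPY METHOD FOR THE HORIZONTAL LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the combined homotopy for the horizontal linear complementarity problem with data $(M,N,q)$, where $N$ is nonsingular and the real data are otherwise arbitrary. Each component of the starting vector $x^{(0)}$ is drawn independently and uniformly between an arbitrary positive number and its double. We prove that, with probability at least $1-\delta$, the scaled condition number along the entire homotopy path is at most $2^n\mathrm{poly}(n)\,\delta^{-1}\log^2(2/\delta)$. On the same event, a predictor-corrector method in real arithmetic stops within $2^n\mathrm{poly}(n)\,\delta^{-1}\log^3(2/\delta)$ iterations. It returns an exact solution if the path is bounded, and a complementary ray otherwise. If $M$ has fixed rank, both bounds are polynomial in $n$. Examples show that the base 2 is optimal in both bounds, and that the condition bound fails for a fixed starting point.

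**Mathematical subject classification:** Primary: 90C33; Secondary: 65H20, 90C51.

**Key words:** complementarity problem; homotopy method; condition number; finite termination.

## 1. Introduction

Let $M,N$ be real $n\times n$ matrices and let $q\in R^n$. The horizontal linear complementarity problem (HLCP) asks for $x,y\ge0$ with $Mx-Ny+q=0$ and $x^Ty=0$. The choice $N=I$ gives the standard linear complementarity problem.

Kojima, Megiddo and Noma [2] studied interior homotopy paths for complementarity problems, in the spirit of the probability-one methods of Chow, Mallet-Paret and Yorke [3]. Wang and Jiang [1] considered strictly feasible HLCPs with $N$ nonsingular and a $P(\tau,\alpha,\beta)$ pair, which by homogeneity is the same as a $P_*$ pair. They proved that the path from almost every interior point is smooth and bounded and leads to a solution. Their method also solves two test problems outside this class. These results rest on Sard's theorem, which says nothing about the cost of following the path.

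Kojima et al. [4] bounded the cost of path following for $P_*(\kappa)$ matrices. E.-Nagy and Végh [5] and Ma, Végh and Vladu [6] improved these bounds, which depend on a handicap parameter and on the encoding length. For linear programming, Vavasis and Ye [7] obtained a bound depending only on the constraint matrix. Allamigeon et al. [8] then gave the first interior-point method whose iteration bound, $2^n\mathrm{poly}(n)$, depends only on the dimension.

For a general pair, however, the path can have turning points and can pass arbitrarily close to bifurcations. We know of no earlier bound in terms of $n$ alone for its conditioning or for the number of predictor-corrector steps. We prove both bounds, assuming only that $N$ is nonsingular and that $x^{(0)}$ is random as described in the abstract. Put
$$D=\min\{2^n,\ 2n^{r+2}\},\qquad r=\operatorname{rank}M .$$
With any fixed probability less than one, the scaled condition number is at most $D\,\mathrm{poly}(n)$ on the whole path (Theorem 3.4), and the path is traced to its end in $D\,\mathrm{poly}(n)$ iterations (Theorem 3.9). Thus the dimension-only bound of [8] holds, after randomization, without convexity or any other matrix class. These are results about the homotopy method. They do not improve on enumeration of bases as a worst-case solution method, and an unbounded path does not show that the HLCP is unsolvable.

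Several ingredients have earlier sources. Long steps across separated scales come from [7, 8], and the logarithmic view of interior paths from [9]. Bézout bounds on total curvature come from [10], condition-based step counts from [11], and their combination with a random start from [12]. The new step is to bound the length on which the linear equations fail to decouple (Lemma 2.7). We apply this bound both to the path and to curves crossing the family of paths. The coarea formula then bounds the conditioning without reference to the size of the data.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for a vector of ones, and $X,Z$ for the diagonal matrices of $x,z$. Put $m=n+1$ and $\nu=100m^2$. The relation $f\lesssim f'$ means $f\le m^cf'$ for an absolute constant $c$. Vectors in $R^m$ are indexed by $0,\dots,n$, and vectors in $R^{2m}$ by $J=\{0,\dots,n,\bar0,\dots,\bar n\}$. For $h\in R^m$ we set $h_{\bar i}=-h_i$. Arithmetic operations, comparisons, square roots, $\exp$ and $\log$ have unit cost.

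Section 2 collects the tools. Section 3 contains the two theorems and the examples.

## 2. Preliminaries and Definitions

We use two classical results. The degree of a complex affine variety is the sum of the degrees of its irreducible components.

**Lemma 2.1** (Bézout inequality, see [13]). *Complex affine varieties satisfy $\deg(V\cap V')\le\deg V\cdot\deg V'$.*

**Lemma 2.2** (Sard's theorem and the coarea formula, see [14]). *Let $f$ be a smooth function on a smooth curve or surface $S$ in a Euclidean space. Almost every real number is a regular value of $f$, and for every Borel function $\varphi\ge0$,*
$$\int_S\varphi\,\|\nabla f\|=\int_R\Big(\int_{\{f=c\}}\varphi\Big)\,dc .$$
*On a curve the inner integral is a sum.*

Define $g:R^{2m}\to R^m$ by $g(v)_i=v_i+v_{\bar i}$. For an $n\times2m$ matrix $A$, define the $n\times m$ matrix $\hat A$ by $\hat Ah=A(h,-h)$.

**Definition 2.3.** For $A$ of rank $n$, let
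$$\chi_i(A)=\inf\{\|v\|:\ Av=0,\ g(v)=e_i\},\qquad \chi(A)=\Big(\sum_{i=0}^n\chi_i(A)^2\Big)^{1/2}.$$

The *condition number* $\chi(A)$ depends only on $\ker A$. Since $\chi_i\ge1/\sqrt2$, we have $\chi\ge1$. It is finite exactly when $\hat A$ has rank $n$, because both conditions say that $v\mapsto(Av,g(v))$ is onto. In that case $\xi(A)$ denotes a unit vector spanning $\ker\hat A$.

**Definition 2.4.** A *tableau* with basis $B\subset J$ is an $n\times 2m$ matrix $A$ whose columns in $B$ form the identity. Its rows are indexed by $B$. A *sign vector* is a nonzero $\rho\in\{-1,0,1\}^m$. The entries $A_{kj}$ with $\rho_j\ne\rho_k$ are the *cross entries* for $\rho$, and $\operatorname{cr}(A,\rho)$ is their largest modulus.

**Lemma 2.5.** *Let $A$ be a tableau with $\chi(A)<\infty$, and let $\sigma=1/(2\chi(A))$.*

(a) *The $n$ singular values of $\hat A$ are at least $\sigma$. Hence every unit vector $u$ lies within $2\|\hat Au\|/\sigma$ of $\xi(A)$ or $-\xi(A)$.*

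(b) *If $\|A'-A\|\le b\sigma$ with $b\le1/10$, then $|\log\chi(A')-\log\chi(A)|\le2b$.*

*Proof.* (a) Given $d\in R^n$, let $v'$ be supported on $B$ with $Av'=d$, so that $\|v'\|=\|d\|$. Combining the minimizers in Definition 2.3 gives $v''\in\ker A$ with $g(v'')=g(v')$ and $\|v''\|\le\sqrt2\chi\|d\|$. Then $v'-v''=(h,-h)$, where $\hat Ah=d$ and $\|h\|\le2\chi\|d\|$.

(b) The singular values of $\hat A$ and $\hat A'$ are at least $\sigma/\sqrt2$. Let $v$ attain $\chi_i(A)$, and let $h$ be the least-norm solution of $\hat A'h=(A-A')v$. Then $v+(h,-h)$ is admissible for $\chi_i(A')$ and has norm at most $(1+2b)\|v\|$. The same argument applies with $A$ and $A'$ exchanged. □

Now fix an $n\times2m$ matrix $C$ of rank $n$. For $z>0$, write $\chi(z),\chi_i(z),\xi(z)$ for the quantities belonging to $CZ$, and call $z$ *regular* if $\chi(z)<\infty$. The tableaux of $z$ are the matrices $(CZ)_B^{-1}CZ$, where $B$ is a column basis of $C$. By Cramer's rule, a basis maximizing $|\det(CZ)_B|$ gives entries of modulus at most 1.

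**Definition 2.6.** Let $R\ge1$. A point $z>0$ is *$R$-coupled* if it has a tableau $A$, with entries of modulus at most 3, such that $\operatorname{cr}(A,\rho)\ge e^{-R}$ for every sign vector $\rho$.

**Lemma 2.7.** *Let $s\mapsto\log z(s)$ be a smooth unit-speed curve, defined on an interval, with tangent $v(s)$ and total curvature $\mathcal K$. The set*
$$E=\{s:\ z(s)\text{ is $R$-coupled and }\|g(v(s))\|\le1/\nu\}$$
*can be covered by $\lesssim(1+\mathcal K)R$ intervals of length one.*

*Proof.* Cut the curve into $\lesssim1+\mathcal K$ arcs, on each of which $\|v(s)-u\|\le\nu^{-2}$ for a fixed unit vector $u$. Consider one such arc. For a basis $B$ put
$$f_B(s)=\log|\det(CZ(s))_B|,\qquad u(B)=\sum_{j\in B}u_j .$$
Then $f_B'=\sum_{j\in B}v_j$, so $|f_B'-u(B)|\le1/(2\nu)$.

Let $s\in E$ and $h_i=(v_i-v_{\bar i})/2$. Then $\|h\|\ge1/2$, and $|u_j-h_j|\le1/\nu$ for all $j\in J$. When $0,|h_0|,\dots,|h_n|$ are sorted, some consecutive gap is at least $1/(2m^{3/2})\ge50/\nu$. Put $\rho_i=\operatorname{sign}h_i$ if $|h_i|$ lies above this gap, and $\rho_i=0$ otherwise. Then $\rho_j\ne\rho_k$ implies $|u_j-u_k|\ge4/\nu$.

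Take the tableau of Definition 2.6, with basis $B$, and a cross entry with $|A_{kj}|\ge e^{-R}$. By Hadamard's inequality, all maximal minors of $A$ have modulus at most $(3\sqrt n)^n$. Hence the values of $f$ at the bases $B$ and $(B\setminus\{k\})\cup\{j\}$ are both within
$$R'=R+n\log(3\sqrt n)$$
of the maximum over all bases. Name these two bases $B_s^-,B_s^+$ so that $u(B_s^+)\ge u(B_s^-)+4/\nu$.

Let $s,s'\in E$ lie on the arc, with $s'-s\ge\nu R'$. The function $f_{B_{s'}^-}-f_{B_s^+}$ is at most $R'$ at $s$ and at least $-R'$ at $s'$. Its mean slope is therefore at least $-2/\nu$, and so
$$u(B_{s'}^-)\ge u(B_s^+)-3/\nu\ge u(B_s^-)+1/\nu .$$
Since $|u(B)|\le\sqrt n$, the arc contains $\lesssim1$ points of $E$ at mutual distance at least $\nu R'$. As $\nu R'\lesssim R$, the lemma follows. □

Our only assumptions are the following.

**A1** The matrix $N$ is nonsingular.

**A2** Vectors $y^{(0)}>0$ and $\bar x>0$ are fixed arbitrarily. The components $x_i^{(0)}$ are independent, and $x_i^{(0)}$ is uniform on $[\bar x_i,2\bar x_i]$.

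Assumption A1 is in force from now on. Assumption A2 is used only where stated.

## 3. Main Results

For $x^{(0)},y^{(0)}>0$, the homotopy equation of [1] is
$$(1-\mu)(Mx+q)-Ny+\mu Ny^{(0)}=0,\qquad Xy=\mu X^{(0)}y^{(0)},\qquad x,y>0. \tag{1}$$
For $0<\mu<1$ put
$$t=\frac{\mu}{1-\mu},\qquad w=\frac{y}{1-\mu},\qquad z=t^{-1/2}(1,x,t,w),\qquad C=(q,\ M,\ Ny^{(0)},\ -N).$$
With $a_0=1$ and $a_i=x_i^{(0)}y_i^{(0)}$, equation (1) becomes
$$Cz=0,\qquad z_iz_{\bar i}=a_i\quad(0\le i\le n),\qquad z>0. \tag{2}$$
Thus $\chi(z)$ measures the least relative change of $z$ that corrects a relative error in the products $z_iz_{\bar i}$.

We use coordinates $\theta\in R^m$ given by $z_i=\sqrt{a_i}\,e^{\theta_i}$ and $z_{\bar i}=\sqrt{a_i}\,e^{-\theta_i}$. The Jacobian of $\theta\mapsto Cz$ is $\widehat{CZ}$. Hence the regular solutions of (2) form a smooth curve $\mathcal Z$, possibly disconnected, with unit tangent $\xi$. Let $s$ be arc length in $\theta$. Lengths in $\log z$ are larger by the factor $\sqrt2$.

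**Lemma 3.1.** *A unique branch of solutions of (1) leaves $(x^{(0)},y^{(0)},1)$ into $\mu<1$. On it, $\chi\le2\sqrt m$ for $\mu$ near 1.*

*Proof.* At the starting point the Jacobian of (1) with respect to $(x,y)$ is nonsingular by A1, which gives the branch. As $\mu\to1$, its tableau with basis $\{\bar1,\dots,\bar n\}$ tends to the matrix $A^0$ with rows $(e_{\bar i}-e_{\bar0})^T$. The unbarred unit vectors lie in $\ker A^0$, so $\chi(A^0)\le\sqrt m$. Apply Lemma 2.5(b). □

The *homotopy path* $\Gamma$ is the component of $\mathcal Z$ containing this branch. It is an open arc, which we orient away from the starting point. We call it bounded if $(x,y)$ is bounded on it. With dots denoting derivatives in $s$, put
$$\gamma=\|\dot\xi\|+|\dot\chi|/\chi,\qquad \chi(\Gamma)=\sup_\Gamma\chi,\qquad \Phi(\Gamma)=\int_\Gamma\chi\gamma\,ds .$$

For $1\le i\le n$, let $S_i$ be the set of regular points satisfying all of (2) except $z_iz_{\bar i}=a_i$. Its $2n$ equations have independent differentials, so $S_i$ is a smooth surface. We measure length, area and curvature on it in the coordinates $\log z$. Its tangent plane is
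$$\{v:\ CZv=0,\ g(v)\in Re_i\}. \tag{3}$$
Consequently the gradient of $\log(z_iz_{\bar i})$ on $S_i$ has norm $1/\chi_i$, and $\mathcal Z$ is a regular level curve of this function.

**Lemma 3.2.** *Let $f$ and $F$ be among the functions $z_iz_{\bar i}$, $\chi^2$ and $\xi_j\xi_k$. Let $\Lambda\subset S_i$ be the level curve of $f$ at a regular value.*

(a) *$F$ takes almost every value $\lesssim D$ times on $\Lambda$.*

(b) *The number of components of $\Lambda$ and its total curvature are $\lesssim D$.*

*Proof.* Let $V$ be the union of the two-dimensional components of the complex variety defined by the equations of $S_i$. Then $S_i\subset V$, and $\deg V\le2^n$ by Lemma 2.1.

For the other degree bound, intersect with two generic affine hyperplanes. Write $N^{-1}M=UU'$ with $U'$ of size $r\times n$, and put $p=U'(z_1,\dots,z_n)$. By $Cz=0$, each $z_{\bar j}$ is a linear form in $(p,z_0,z_{\bar0})$. Substitute $z_j=a_j/z_{\bar j}$ for $j\ne0,i$ and clear denominators. The definition of $p$ and the two hyperplanes become $r+2$ equations of degree at most $n$ in $(p,z_0,z_{\bar0},z_i)$. Together with $z_0z_{\bar0}=1$, they have at most $2n^{r+2}$ isolated solutions. Thus $\deg V\le D$.

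Each listed function is a quotient of polynomials of degree $O(m)$ whose denominator is nonzero at regular points. Indeed, $\xi$ is proportional to the vector of signed maximal minors of $\widehat{CZ}$. Also, $\chi^2$ is a sum of diagonal entries of $(TT^T)^{-1}$, where $T$ is the matrix of $v\mapsto(CZv,g(v))$.

At a regular value of $F|_\Lambda$, each preimage is a nondegenerate solution of a square polynomial system. It is therefore an isolated point of the intersection of $V$ with two hypersurfaces of degree $O(m)$. Lemmas 2.1 and 2.2 give (a). The argument applies to any quotient $F$ of degree $O(m)$ whose denominator is nonzero on $\Lambda$.

The cofactors of the Jacobian of the equations of $\Lambda$, taken with respect to $\log z$, form a nonvanishing tangent field $b$. Its entries are polynomials of degree $O(m)$. By (a) and Lemma 2.2, the entries of $bb^T/\|b\|^2$ have total variation $\lesssim D$. This bounds the total curvature. It also bounds the number of compact components, since each has total curvature at least $2\pi$.

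Finally, $\chi$ is lower semicontinuous, so $\chi^2+\sum_j(z_j+z_j^{-1})$ has compact sublevel sets on $\Lambda$. This function takes all large values on each noncompact component. Hence (a) bounds the number of these components too. □

**Lemma 3.3.** *At a point of $\mathcal Z$ that is not $R$-coupled, $\gamma\lesssim\chi^2e^{-R}$.*

*Proof.* Take a tableau $A$ with entries of modulus at most 1. Some sign vector $\rho$ has $\operatorname{cr}(A,\rho)<e^{-R}$. Since $A\mathbf 1=0$,
$$(\hat A\rho)_k=\sum_jA_{kj}(\rho_j-\rho_k),$$
so $\|\hat A\rho\|\lesssim e^{-R}$. By Lemma 2.5(a), $\xi$ is within distance $\lesssim\chi e^{-R}$ of $\pm\rho/\|\rho\|$.

Along $\mathcal Z$ we have $\dot A_{kj}=A_{kj}(\xi_j-\xi_k)$. For cross entries the first factor is small, and for the other entries the second factor is small. Thus $\|\dot A\|\lesssim\chi e^{-R}$. Lemma 2.5(b) gives $|\dot\chi|/\chi\le4\chi\|\dot A\|$. Differentiating $\hat A\xi=0$ and using $\dot\xi\perp\xi$ gives $\|\dot\xi\|\le3\chi\|\dot A\|$. □

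**Theorem 3.4.** *There is an absolute constant $c$ with the following property. Assume A1 and A2, let $0<\delta\le1/2$, and put*
$$K=m^cD\,\delta^{-1}\log^2(2/\delta).$$
*Then, with probability at least $1-\delta$, both $\chi(\Gamma)\le K$ and $\Phi(\Gamma)\le K$.*

*Proof.* For any $K\ge\nu$, let $\Phi_K$ be the integral of $\chi\gamma$ over $\mathcal Z\cap\{\chi\le K\}$. We claim that
$$\mathbb E\,\Phi_K\lesssim D\log^2K. \tag{4}$$
On $\mathcal Z$ we have $CZ\mathbf 1=0$ and $g(\mathbf 1)=2\cdot\mathbf 1$. Hence $\chi_0\le\sqrt m+\sum_{i\ge1}\chi_i$, and so $\chi\lesssim\sum_{i\ge1}\chi_i$. It suffices to bound the integral of $\chi_i\gamma$ for each $i\ge1$.

Fix $i$ and condition on all $a_j$ with $j\ne i$, which fixes $S_i$. Let $\mathcal F$ consist of $\log\chi$ and the functions $\xi_j\xi_k$. Then $\gamma\le\sum_{f\in\mathcal F}|\dot f|$. On $\{\chi\le K\}$, each $f\in\mathcal F$ takes values in an interval of length at most $\log K$. Put $R=3\log K$ and split the domain of integration into three parts.

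*Points that are not $R$-coupled.* For $k=0,1,\dots$, consider the points that are $(R+k+1)$-coupled but not $(R+k)$-coupled. Their total length is $\lesssim D(R+k+1)$ by Lemmas 2.7 and 3.2(b), because $g$ vanishes on tangents of $\mathcal Z$. By Lemma 3.3, the integrand there is $\lesssim K^3e^{-R-k}=e^{-k}$. It vanishes at points that are not coupled for any parameter. Summing over $k$, this part contributes $\lesssim DR$.

*Points with $\chi_i\le\nu$.* By Lemmas 2.2 and 3.2(a), each $f\in\mathcal F$ has variation $\lesssim D\log K$ on $\mathcal Z\cap\{\chi\le K\}$. This part contributes $\lesssim D\log K$.

*The remaining points.* They lie in
$$\Omega=\{z\in S_i:\ z\text{ is $R$-coupled},\ \chi_i>\nu,\ \chi\le K\}.$$
By (3), every unit tangent vector $v$ of $S_i$ at a point of $\Omega$ satisfies $\|g(v)\|\le1/\chi_i<1/\nu$. We may therefore apply Lemma 2.7 to the level curves of each $f\in\mathcal F$. Together with Lemma 3.2(b), it gives
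$$\operatorname{length}(\Omega\cap\{f=b\})\lesssim DR\qquad\text{for almost every }b .$$
By A2, the density of $\log a_i$ is at most 2. Apply the coarea formula first to $\log(z_iz_{\bar i})$, whose gradient has norm $1/\chi_i$, and then to $f$:
$$\mathbb E\int_{\mathcal Z\cap\Omega}\chi_i|\dot f|\,ds\ \le\ 2\int_\Omega\|\nabla f\|\ =\ 2\int\operatorname{length}(\Omega\cap\{f=b\})\,db\ \lesssim\ DR\log K .$$
This proves (4).

For the $K$ in the statement, $\log K=O(cm\log(2/\delta))$. If $c$ is large enough, Markov's inequality and (4) give $\Phi_K\le K/2$ with probability at least $1-\delta$. If $\chi$ reached $K$ on $\Gamma$, then Lemma 3.1 and $\chi\gamma\ge|\dot\chi|$ would give $\Phi_K\ge K-2\sqrt m>K/2$. On the event $\Phi_K\le K/2$ we therefore have $\chi(\Gamma)\le K$ and $\Phi(\Gamma)\le\Phi_K\le K$. □

We next describe how to trace $\Gamma$. Let $A$ be a tableau at $\theta$. The tableau at $\theta+h$ with the same basis is $A(h)_{kj}=A_{kj}e^{h_j-h_k}$. Put $G(h)=A(h)\mathbf 1$. Then $\theta+h$ solves (2) exactly when $G(h)=0$, and
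$$(G'(h)d)_k=\sum_jA(h)_{kj}(d_j-d_k).$$
Set $\sigma=1/(2\chi(A))$ and $\eta=\sigma/\nu^3$. We use two kinds of predictor, each with a direction $u$ and a length $\ell$.

- A *short step* has $u=\pm\xi(A)$ and $\ell=\eta$.
- A *long step* requires a sign vector $\rho$ with $\operatorname{cr}(A,\rho)\le\eta^2/2$. It has $u=\rho/\|\rho\|$ and $\ell=\sup\{s\ge0:\operatorname{cr}(A(su),\rho)\le\eta^2\}$.

In a long step, $\ell\ge(\log2)/2>\eta$. It is found by a ratio test and may be infinite.

**Algorithm 3.5.**

*Step 0.* Choose $t>0$ so that all $|(N^{-1}q)_i|$ and $|(N^{-1}M)_{ij}|x_j^{(0)}$ are at most $\nu^{-9}ty_i^{(0)}$. Let $\theta$ represent $z=t^{-1/2}(1,x^{(0)},t,ty^{(0)})$. Put $B=\{\bar1,\dots,\bar n\}$ and $u=\mathbf 1/\sqrt m$.

*Step 1.* Form the tableau $A$ at $\theta$. While some entry has modulus greater than 2, pivot on it (compare [15]). Choose the sign of $\xi=\xi(A)$ so that $\xi^Tu>0$. Round $\xi/\|\xi\|_\infty$ to a nearest integer vector $\rho$.

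*Step 2.* If $\operatorname{cr}(A,\rho)\le\eta^2/2$, let $(u,\ell)$ be the long step for $\rho$. Otherwise let $(u,\ell)=(\xi,\eta)$.

*Step 3.* If $\ell=\infty$, put $P=\{j\in J:\rho_j=1\}$ and stop with the output
$$\zeta_j=0\ \ (j\notin P),\qquad \zeta_j=z_j\ \ (j\in P\setminus B),\qquad \zeta_k=-z_k\sum_{j\in P\setminus B}A_{kj}\ \ (k\in P\cap B),$$
where $z$ is the point represented by $\theta$.

*Step 4.* Let $Q=(\hat A|_{u^\perp})^{-1}$. Starting from $h=0$, repeat $h\leftarrow h-QG(\ell u+h)$ exactly $\lceil\log_\nu(4/\eta)\rceil$ times. Replace $\theta$ by $\theta+\ell u+h$ and go to Step 1.

**Lemma 3.6.** *Suppose that $A$ has entries of modulus at most 2, that $\chi(A)<\infty$, and that $\|G(0)\|\le\nu\eta^2/5$. Let $(u,\ell)$ be a short or long step, and consider the tube*
$$\{su+h:\ -\eta\le s\le\ell,\ h\perp u,\ \|h\|\le\eta\}.$$
*On the tube, the entries of $A(\cdot)$ have modulus at most 3, $\chi$ is within a factor 2 of $\chi(A)$, and*
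$$\|G'-\hat A\|\le\nu\eta/2. \tag{5}$$
*For each $s$, the map $h\mapsto h-QG(su+h)$ is a contraction of the cross-section with ratio at most $\nu^{-2}$. The zeros of $G$ in the tube form a smooth arc $su+h(s)$, where*
$$\|h(s)\|\le3\|G(su)\|/\sigma\le3\eta/\nu^2,\qquad\|h'(s)\|\le1/\nu .$$

*Proof.* We use one elementary estimate. If the entries of an $n\times2m$ matrix $Y$ have modulus at most $b$, then $Y$, $Y\mathbf 1$ and the map $d\mapsto(\sum_jY_{kj}(d_j-d_k))_k$ all have norm at most $\nu b/25$.

On the tube, every entry of $A(\cdot)$ differs from that of $A$ by at most $10\eta$. For a short step this holds because $2(e^{4\eta}-1)\le10\eta$. For a long step, the cross entries stay below $2\eta^2$ in modulus, and the other entries do not depend on $s$. Lemma 2.5(b) gives the assertion on $\chi$. Since $\|G'(0)-\hat A\|\le\|G(0)\|$, inequality (5) follows as well.

Next, $\|\hat Au\|\le\nu\eta^2$ and $\|G(su)\|\le\nu\eta^2$. For a short step, use $\hat Au=0$ and integrate (5). For a long step, both $G'(0)u$ and $G(su)-G(0)$ involve only cross entries.

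Lemma 2.5(a) and the bound on $\hat Au$ give $\|Q\|\le2/\sigma$. By (5), the stated map has Lipschitz constant at most $\nu\eta/\sigma=\nu^{-2}$. It moves $0$ by at most $2\|G(su)\|/\sigma\le2\eta/\nu^2$. Hence it maps the cross-section into itself and has a unique fixed point $h(s)$, with the stated bound.

The implicit function theorem gives smoothness. Finally, $G'(u+h')=0$ yields
$$h'=-Q\hat Au+Q(\hat A-G')(u+h'),$$
and so $\|h'\|\le1/\nu$. □

**Lemma 3.7.** *For any $x^{(0)},y^{(0)}>0$, Algorithm 3.5 is well defined. Each iterate lies within its own $\eta^2$ of a point of $\Gamma$, and these points $p_1,p_2,\dots$ can be chosen as follows.*

(a) *$p_{k+1}$ follows $p_k$ on $\Gamma$, at arc length at least $1/(8\nu^3\chi(p_k))$.*

(b) *If $\chi(\Gamma)\le K$, then $p_k$ or $p_{k+1}$ is $R$-coupled, where $R=\log(64\nu^6K^2)$.*

*Proof.* We also show by induction that the forward unit tangent at $p_k$ is within $1/10$ of the vector $u$ with which iteration $k$ begins.

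The tableau of Step 0 differs from $A^0$ only in the unbarred entries, which have modulus at most $\nu^{-9}$. Thus $\chi\le2\sqrt m$ and $\eta^2\ge\nu^{-7}$. Apply Lemma 3.6 to the long step with $\rho=-\mathbf 1$. Here $\ell=\infty$, $\|G(0)\|\le\nu^{-8}/25$ and $G(su)\to0$. So $\|h(0)\|\le\eta^2$ and $h(s)\to0$. The resulting arc tends to $(x^{(0)},y^{(0)},1)$, so it belongs to $\Gamma$ and runs backwards along it. This starts the induction.

Let $\|\theta-p_k\|\le\eta^2$. The entries of $A(p_k-\theta)$ differ from those of $A$ by at most $5\eta^2$, so $\|G(0)\|\le\nu\eta^2/5$ and Lemma 3.6 applies. Its arc contains $p_k$ and hence lies in $\Gamma$.

The new direction $u$ is within $1/\nu$ of $\xi$, by Lemma 2.5(a) and $\rho^T\xi>0$. The unit tangent of the arc is within $2/\nu$ of $u$. The sign rule in Step 1 therefore makes the arc run forwards.

Put $p_{k+1}=\theta+\ell u+h(\ell)$. The advance is at least $\ell-\eta^2\ge\eta/2$, and $\sigma\ge1/(4\chi(p_k))$. This proves (a). Step 4 ends within $\eta^2/4$ of $p_{k+1}$, and the next value of $\eta$ is at least $\eta/2$. This completes the induction.

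For (b), let $p=p_k$ after a short step and $p=p_{k+1}$ after a finite long step. Put $A'=A(p-\theta)$. By Step 2 in the first case, and by the definition of $\ell$ in the second, $\operatorname{cr}(A',\pm\rho)\ge\eta^2/4$.

Suppose that a sign vector $\rho'$ has $\operatorname{cr}(A',\rho')<\eta^2/4$. The vector $G'(p-\theta)\rho'$ involves only cross entries for $\rho'$, so (5) gives $\|\hat A\rho'\|\le\nu\eta\|\rho'\|$. By Lemma 2.5(a), $\xi$ is within $2/\nu^2$ of $\pm\rho'/\|\rho'\|$. Rounding then gives $\rho=\pm\rho'$, a contradiction. Since $\eta^2/4\ge e^{-R}$, the point $p$ is $R$-coupled. □

**Lemma 3.8.** *Suppose that the algorithm stops, and write its output as $\zeta=(\zeta_0,x^*,\lambda,y^*)$.*

(a) *If $\zeta_0>0$, then $\Gamma$ is bounded, $\mu\to0$ along it, and $(x,y)$ converges to a solution of the HLCP. The pair $(x^*,y^*)/\zeta_0$ is an exact solution with the same zero components as this limit.*

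(b) *Otherwise $\Gamma$ is unbounded, and the output is a complementary ray:*
$$Mx^*-Ny^*+\lambda Ny^{(0)}=0,\qquad x^*,y^*,\lambda\ge0,\qquad x^{*T}y^*=0,\qquad x^*\ne0. \tag{6}$$

*Proof.* Since $\ell=\infty$, we have $A_{kj}=0$ whenever $\rho_j>\rho_k$. In particular, rows outside $P$ vanish on the columns in $P$. Hence $C\zeta=0$. For $k\in P\cap B$,
$$\zeta_k/z_k=1-G_k(0)+\sum_{j\notin P}A_{kj}>0 .$$
So $\zeta\ge0$ has support exactly $P$, and $P$ contains no pair $\{i,\bar i\}$.

As $s\to\infty$, the tableau $A(su)$ converges. The contractions of Lemma 3.6 converge uniformly, so $h(s)$ converges. Along the rest of $\Gamma$, the $j$th coordinate in (2) is therefore asymptotic to a positive multiple of $e^{s\rho_j/\|\rho\|}$. Recall that $(x_i,t,w_i)=(z_i,z_{\bar0},z_{\bar i})/z_0$. If $\rho_0=1$, statement (a) follows.

Let $\rho_0\le0$, and suppose that $x^*=0$. Then $y^*=\lambda y^{(0)}$ by A1, and $\lambda>0$ because $\zeta\ne0$. Thus $\rho=-\mathbf 1$, and $(x,y,\mu)$ converges to a solution of (1) with $\mu=1$. The only such solution is the starting point. By Lemma 3.1 the two ends of the arc $\Gamma$ would overlap, which is impossible. So $x_i^*>0$ for some $i$. Then $\rho_i=1>\rho_0$, and $x_i\to\infty$ along $\Gamma$. □

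**Theorem 3.9.** *Assume A1 and A2, and let $0<\delta\le1/2$. With probability at least $1-\delta$, Algorithm 3.5 stops after*
$$\lesssim\ \min\{2^n,\ 2n^{r+2}\}\ \delta^{-1}\log^3(2/\delta)$$
*iterations, each costing $\lesssim\log(2/\delta)$ operations. It returns an exact solution of the HLCP if $\Gamma$ is bounded, and a ray (6) otherwise.*

*Proof.* We show that whenever $\chi(\Gamma)\le K$ and $\Phi(\Gamma)\le K$, with $K\ge\nu$, the algorithm stops after $\lesssim K\log K$ iterations.

Since $\chi\ge1$, the integral of $\gamma$ over $\Gamma$ is finite. Cut the part of $\Gamma$ after $p_1$ into finitely many consecutive arcs $\Gamma_j$ with $\int_{\Gamma_j}\gamma\,ds=1$, allowing a smaller value on the last arc. Each arc has total curvature at most 1, and $\chi$ varies on it by a factor of at most $e$. With $K_j=\sup_{\Gamma_j}\chi$, we get
$$\sum_jK_j\le e\,\Phi(\Gamma)+\chi(\Gamma)\le4K .$$

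Take $R$ from Lemma 3.7(b). By Lemma 2.7, the $R$-coupled points of $\Gamma_j$ lie in $\lesssim R$ unit intervals. By Lemma 3.7(a), each interval contains $\lesssim K_j$ of the points $p_k\in\Gamma_j$. Hence $\lesssim RK$ of all the $p_k$ are $R$-coupled. Of any two consecutive points at least one is $R$-coupled, so the number of iterations is $\lesssim K\log K$.

Step 1 starts from entries of modulus at most 3. Thus $|\det(CZ)_B|$ is within a factor $(3\sqrt n)^n$ of its maximum, and each pivot at least doubles it. Step 4 makes $\lesssim\log K$ corrections. An iteration therefore costs $\lesssim\log K$ operations. Theorem 3.4 and Lemma 3.8 complete the proof. □

**Corollary 3.10.** *Assume A1, and suppose that one of the following holds:*

(i) *$(M,N)$ is a $P(\tau,\alpha,\beta)$ pair in the sense of [1], and $Mx-Ny+q=0$ for some $x,y>0$;*

(ii) *$N^{-1}M$ is strictly semimonotone, that is, every nonzero $x\ge0$ has an index $i$ with $x_i(N^{-1}Mx)_i>0$.*

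*Then Algorithm 3.5, with independent restarts drawn according to A2, finds an exact solution in an expected number $\lesssim D$ of iterations.*

*Proof.* In case (i), the proof of [1, Lemma 3.2], which does not use regularity, shows that the solutions of (1) with $0<\mu\le1$ are bounded. In case (ii), system (6) has no solution, since it gives $(N^{-1}Mx^*)_i=-\lambda y^{(0)}_i\le0$ wherever $x_i^*>0$. By Lemma 3.8, every output is then a solution. Restart whenever the bound of Theorem 3.9 for $\delta=1/2$ is exceeded. □

We close with three examples on the sharpness of the results. In all of them $N=I$, $y^{(0)}=\mathbf 1$ and $n\ge2$. The path equations are $w=Mx+q+t\mathbf 1$ and $x_iw_i=ta_i$.

**Example 3.1** (The base 2 in Theorem 3.9). Let $M$ be Murty's matrix [16], with 1 on the diagonal, 2 below it and 0 above it. Let $x^{(0)}\in[1,2]^n$, and put $q_1=-2^nL$ and $q_{i+1}=q_i-2^{n-1-i}L$. The system is triangular, so $\Gamma$ is a graph over $t>0$. The differences $d_i=w_i-x_i$ satisfy $d_1=t+q_1$ and
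$$d_{i+1}=\sqrt{d_i^2+4ta_i}-2^{n-1-i}L. \tag{7}$$
Define $\tilde d_i$ by the same recursion with $|\tilde d_i|$ in place of the square root. As $t$ runs through $[2^{n-1}L,\,3\cdot2^{n-1}L]$, the function $\tilde d_n$ takes the values $\pm L$ alternately at $2^{n-1}+1$ points.

For fixed $n$ we have $d_n-\tilde d_n=O(\sqrt L)$ on this interval, and $d_n=-2\sqrt{ta_n}\sinh\theta_n$. For large $L$, the coordinate $\theta_n$ is therefore alternately above 1 and below $-1$ at these points. An arc from Lemma 3.6, including the initial one, contains at most two of them. So the algorithm needs at least $2^{n-2}$ iterations.

**Example 3.2** (The factor $2^n/\delta$ in Theorem 3.4). Modify Murty's matrix by making its first row zero and setting $M_{i1}=2^{n-1}$ for $i\ge2$. Put $q_1=0$, $q_2=-3\cdot2^{n-2}$ and $q_{i+1}=q_i-2^{n-1-i}$ for $i\ge2$. Let $x^{(0)}$ be uniform on $[1,2]^n$.

Then $x_1=a_1$ and $d_2=2^{n-1}(a_1-3/2)+t$, and (7) holds with $L=1$ for $i\ge2$. As $t\to0$, $d_n$ tends to a sawtooth function $\tilde d(a_1)$. It has slopes $\pm2^{n-1}$ and is uniformly distributed on $[-1,1]$. For almost every $a_1$, the function $\max\{x_n,w_n\}$ is smooth in $(t,a_1)$ up to $t=0$, where it equals $|\tilde d|$.

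Hence, for the appropriate $j\in\{n,\bar n\}$, every tangent vector $v$ of $S_1$ with $g(v)=e_1$ satisfies
$$v_j-v_0=\pm\frac{2^{n-1}a_1}{|\tilde d|}+O(t)(1+\|v\|).$$
Letting $t\to0$ gives $\chi(\Gamma)\ge2^{n-2}/|\tilde d|$. Thus $\chi(\Gamma)\ge2^{n-2}/\delta$ with probability at least $\delta$.

**Example 3.3** (A fixed starting point is not enough). Let
$$M=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad q=0,\qquad x^{(0)}=\mathbf 1 .$$
The path is $x=(b,b^2)$, $t=b^3/(1-b)$, $w=(b^2,b)/(1-b)$, for $0<b<1$. All its points are regular, since $\det(\operatorname{diag}(w)+XM)>0$. As $b\to0$, $\theta$ tends to infinity in the direction $(3,1,-1)$, which is not proportional to a sign vector.

If $\chi(\Gamma)$ were finite, then $\Phi(\Gamma)$ would be finite by Lemma 3.2(a). By the proof of Theorem 3.9, the path would end in an infinite long step, whose direction is proportional to a sign vector. Therefore $\chi(\Gamma)=\infty$.
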